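# Exact Stationarity in Portfolio Optimization with Nonparametric Value at Risk: Block Coordinate Descent over Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a polytope of a weighted sum of ordered scenario losses. This model covers historical, kernel, and quadratic value at risk (VaR). We propose a block coordinate descent (BCD) method that alternates between a linear program and a sort. For any real weights and any return matrix, every iteration gives a pair of a portfolio and a loss vector that satisfies the first-order condition exactly. One of the first $\lfloor\Delta/(2\gamma\epsilon)\rfloor+1$ pairs violates the coupling constraint by at most $\epsilon$ in the maximum norm, where $\Delta$ is the initial optimality gap and $\gamma$ is the least gap between distinct weights. The method stops finitely at a feasible stationary point. For a fixed polytope with a budget constraint, that point is a local minimizer for almost every return matrix. In high dimension, the iteration bound is optimal within a constant factor among deterministic methods that access the polytope only through convex subproblems. For nonnegative unimodal weights that decrease strictly after the mode until they vanish, a second method finds an exact local minimizer of a problem with $\epsilon$-shifted losses in $O(1/\epsilon)$ quadratic programs, for every return matrix.

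**Keywords:** portfolio selection • nonparametric VaR • BCD method • iteration complexity • matroid

## 1. Introduction

Value at risk is a quantile of the portfolio loss and is usually estimated from a sample. Historical VaR uses one ordered loss. Kernel VaR (Parzen 1979) and quadratic VaR (Cheng and Peng 2002) use weighted sums of ordered losses. All three are in general nonconvex and nonsmooth functions of the portfolio.

Cui et al. (2018) brought the last two estimators into portfolio selection and proposed a penalty-based BCD method. Their Theorem 1 assumes a bounded feasible set and a return matrix of full column rank. If the method stops, its output is nearly feasible and has a stationarity residual that scales with the final penalty parameter. Otherwise, a subsequence converges to a nearly feasible stationary pair. The theorem gives no iteration bound, exact feasibility, or local optimality.

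The closest later result that we know is due to Xiao et al. (2023). Their alternating direction method for rank-based losses reduces the feasibility and stationarity errors to $\epsilon$ in $O(\epsilon^{-2})$ iterations. With a nonsmooth regularizer, such as the indicator of a polytope, they assume that the multipliers are bounded and have square-summable increments. Their smoothed variant takes $O(\epsilon^{-4})$ iterations and still assumes bounded multipliers. For a single order statistic, Bertsimas and Mazumder (2014) and Álvarez and Birgin (2025) give complexity bounds for other approximate optimality conditions.

Another approach writes the risk as a difference of convex (DC) functions (Wozabal 2012, Hu et al. 2021, Nguyen 2026). The DC algorithm is finite on polyhedral problems (Pham Dinh and Le Thi 1997), but its critical points need not be stationary in the sense of Cui et al. For example, the median of $(x,x,2x)$ equals $x$. Yet $x=0$ is critical when the median is written as the sum of the two largest entries minus the largest. Directional stationarity can be reached by enumerating active pieces, of which there may be exponentially many here, or asymptotically by randomization (Pang et al. 2017, Feng and Yuan 2026).

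We make three contributions. First, for arbitrary real weights and without a rank assumption, we obtain zero stationarity residual and infeasibility $\epsilon$ in $O(1/\epsilon)$ iterations. The same method stops at an exactly feasible point, which under a budget constraint is generically a local minimizer. Second, for the usual kernels and all data, we obtain exact local optimality for slightly shifted losses, again in $O(1/\epsilon)$ iterations. Third, we show that the first bound is optimal within a factor of eight for deterministic methods in a high-dimensional oracle model.

These guarantees concern new methods, whose subproblems are larger than those of Cui et al. The $O(1/\epsilon)$ bounds depend on the gaps between the weights. We also give a bound that does not, at the price of a small residual.

Alternating between sorting and optimizing is an old idea (see, e.g., Larsen et al. 2002, Maurer et al. 2021). Our main tool is a convex majorant whose error has an integer structure. It is built from nested matroids, and related polytopes appear in Kodama and Williams (2015).

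Section 2 states the model and constructs the majorant. Section 3 presents and analyzes the methods. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Problem Formulation and Preliminary Properties

### 2.1. The Model and Its Optimality Conditions

Let the rows of $R\in\mathbb R^{N\times n}$ be $N$ return scenarios, and let $\Omega\subset\mathbb R^n$ be a nonempty polytope. Write $y_{[i]}$ for the $i$th smallest entry of $y$. The model is

$$
(\mathrm P)\qquad \min_{x\in\Omega}\ \varrho(x):=\phi(-Rx),\qquad \phi(y)=\sum_{i=1}^N c_i\,y_{[i]}.
$$

We allow negative weights, which can occur in quadratic VaR. We assume that $c$ is not constant, since otherwise (P) is a linear program. Let $\gamma$ be the least positive difference between two weights. For a starting point $x^0\in\Omega$, put $\Delta=\varrho(x^0)-\min_\Omega\varrho$.

Following Cui et al. (2018, condition (8)), we call a pair $(x,y)$ with $x\in\Omega$ *stationary* if

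$$
0\in -R^T\partial\phi(y)+N_\Omega(x). \tag{1}
$$

Here $\partial$ is the Clarke generalized gradient and $N_\Omega$ is the normal cone. The *residual* of a pair is the distance from $0$ to the set in (1). The pair is *$\epsilon$-feasible* if $\|y+Rx\|_\infty\le\epsilon$. To measure infeasibility in the Euclidean norm $\|\cdot\|$, replace $\epsilon$ by $\epsilon/\sqrt N$.

Write $[N]=\{1,\dots,N\}$ and $z(A)=\sum_{j\in A}z_j$. A *ranking* $\pi$ is a permutation that places scenario $\pi(i)$ at position $i$. Put $\pi_{>i}=\{\pi(i+1),\dots,\pi(N)\}$. We say that $\pi$ *sorts* $y$ if $y_{\pi(1)}\le\dots\le y_{\pi(N)}$. In that case, summation by parts gives

$$
z^Ty=z([N])\,y_{[1]}+\sum_{i=1}^{N-1}(y_{[i+1]}-y_{[i]})\,z(\pi_{>i}). \tag{2}
$$

A *block* of $y$ is a maximal set $B$ of scenarios with equal entries. It occupies an interval $J_B$ of ranks.

**Lemma 1.** (a) *We have $\lambda\in\partial\phi(y)$ if and only if, for every block $B$, the vector $\lambda_B$ is a convex combination of rearrangements of $(c_i)_{i\in J_B}$. In particular, $\|\lambda\|\le\|c\|$.*

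(b) *Suppose that every block $B$ of $y$, with top rank $b$, satisfies*

$$
\lambda(A)\le c_{b-|A|+1}+\dots+c_b\quad\text{for all }A\subseteq B,\text{ with equality for }A=B. \tag{3}
$$

*Then $\lambda\in\partial\phi(y)$. If also $x\in\Omega$ and $R^T\lambda\in N_\Omega(x)$, then $x$ is a local minimizer over $\Omega$ of $x'\mapsto\phi(y-R(x'-x))$.*

**Proof.** (a) On the full-dimensional cone of vectors sorted by $\pi$, the function $\phi$ is linear, and its gradient has entry $c_i$ at $\pi(i)$. Thus $\partial\phi(y)$ is the convex hull of these gradients over the rankings that sort $y$ (Clarke 1983, Theorem 2.5.1). Such rankings order each block independently.

(b) Let $y'$ be close to $y$. A ranking $\pi$ that sorts $y'$ also sorts $y$. By (3), $\lambda(\pi_{>i})\le\sum_{i'>i}c_{i'}$, with equality for $i=0$. Hence (2) gives $\lambda^Ty'\le\phi(y')$. The block equalities give $\lambda^Ty=\phi(y)$. So $\phi(y')\ge\phi(y)+\lambda^T(y'-y)$ near $y$, and both claims follow. □

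### 2.2. A Convex Majorant

Let $\theta_0<\dots<\theta_L$ be the distinct weights. For $l=1,\dots,L$, set

$$
\omega_l=\theta_l-\theta_{l-1}\ge\gamma,\qquad I_l=\{i:c_i\ge\theta_l\},\qquad n_l(i)=|\{i'\in I_l:i'>i\}|.
$$

Then $c=\theta_0\mathbf 1+\sum_l\omega_l\mathbf 1_{I_l}$. For a ranking $\pi$, define

$$
Z_l(\pi)=\{z\in[0,1]^N:\ z([N])=n_l(0),\ \ z(\pi_{>i})\le n_l(i)\text{ for }0<i<N\},
$$

$$
Q(\pi)=\theta_0\mathbf 1+\sum_{l=1}^L\omega_lZ_l(\pi),\qquad M(u,\pi)=\max_{\lambda\in Q(\pi)}\lambda^Tu.
$$

The function $M(\cdot,\pi)$ is convex and polyhedral. For historical VaR at rank $p$, it equals $\max_{i\le p}u_{\pi(i)}$. Every $\lambda\in Q(\pi)$ satisfies

$$
\lambda(\pi_{>i})\le\sum_{i'>i}c_{i'},\quad\text{with equality for }i=0. \tag{4}
$$

Call $i$ a *cut* of $u$ if $g_i:=u_{[i+1]}-u_{[i]}>0$. For a cut $i$, let $U_i$ be the set of the $N-i$ scenarios with the largest entries.

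**Lemma 2.** *Let $\lambda=\theta_0\mathbf 1+\sum_l\omega_lz^l$, with $z^l\in Z_l(\pi)$, attain $M(u,\pi)$. For every cut $i$ of $u$, the number $d_{li}=z^l(U_i)-n_l(i)$ is a nonnegative integer. Consequently,*

$$
D_i:=\lambda(U_i)-\sum_{i'>i}c_{i'}=\sum_l\omega_ld_{li}
$$

*is either zero or at least $\gamma$, and*

$$
M(u,\pi)-\phi(u)=\sum_{\text{cuts }i}g_iD_i\ge0. \tag{5}
$$

*If $\pi$ sorts $u$, then $M(u,\pi)=\phi(u)$.*

**Proof.** Fix $l$. The sets $A$ with $|A\cap\pi_{>i}|\le n_l(i)$ for $0\le i<N$ are the independent sets of a nested matroid, and $\pi(I_l)$ is a basis. The constraints of $Z_l(\pi)$ form an interval matrix, which is totally unimodular. Thus $Z_l(\pi)$ is the convex hull of the incidence vectors of the bases.

Every $z\in Z_l(\pi)$ has $z(U_i)\le\operatorname{rank}(U_i)$. The greedy basis for $u$ attains equality at all cuts (Edmonds 1971). Since $z^l$ maximizes $u^Tz$, identity (2) forces $z^l(U_i)=\operatorname{rank}(U_i)$, an integer.

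It remains to show that $\operatorname{rank}(U_i)\ge n_l(i)$. List $U_i$ as $j_1,\dots,j_{N-i}$ in order of increasing position under $\pi$. The position of $j_s$ is at most $i+s$. Let $A=\{j_s:i+s\in I_l\}$, so that $|A|=n_l(i)$. If $j_s\in A\cap\pi_{>i'}$, then $i+s$ belongs to $I_l$ and exceeds $i'$. Hence $|A\cap\pi_{>i'}|\le n_l(i')$ for all $i'$, and $A$ is independent.

Equation (5) now follows from (2). If $\pi$ sorts $u$, then $U_i=\pi_{>i}$, and (4) gives $D_i=0$. □

Closing the gaps at which $D_i>0$ turns $\lambda$ into a generalized gradient of $\phi$. More generally, for $\zeta>0$ define

$$
Y_\zeta(u,\lambda)=u-\sum_{\text{cuts }i:\ D_i\ge\zeta}g_i\left(\mathbf 1_{U_i}-\tfrac12\mathbf 1\right).
$$

**Lemma 3.** *In the setting of Lemma 2, the vector $y=Y_\zeta(u,\lambda)$ satisfies*

$$
\|y-u\|_\infty\le\frac{M(u,\pi)-\phi(u)}{2\zeta}.
$$

*Some $\hat\lambda\in\partial\phi(y)$ has $\|\hat\lambda-\lambda\|_1\le2N\zeta$. If $\zeta=\gamma$, then $\lambda\in\partial\phi(y)$.*

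**Proof.** The first bound follows from (5). The cuts of $y$ are the cuts of $u$ with $D_i<\zeta$, and they have the same sets $U_i$. Put $d_{l0}=d_{lN}=0$. A block $B$ of $y$ with $J_B=\{i+1,\dots,i'\}$ satisfies

$$
z^l(B)-|I_l\cap J_B|=d_{li}-d_{li'}.
$$

So there is $\hat z^l\in[0,1]^N$ with $\hat z^l(B)=|I_l\cap J_B|$ for every block and $\|\hat z^l-z^l\|_1\le2\sum_{i:D_i<\zeta}d_{li}$. Set $\hat\lambda=\theta_0\mathbf 1+\sum_l\omega_l\hat z^l$. Then

$$
\|\hat\lambda-\lambda\|_1\le2\sum_{i:D_i<\zeta}D_i.
$$

The right side is at most $2N\zeta$, and it vanishes when $\zeta=\gamma$.

For any $v\in\mathbb R^B$, the product $v^T\hat z^l_B$ is at most the sum of the $|I_l\cap J_B|$ largest entries of $v$. Hence $v^T\hat\lambda_B$ is at most the inner product of $v$ with the rearrangement of $(c_i)_{i\in J_B}$ ordered like $v$. By separation, $\hat\lambda_B$ lies in the convex hull of the rearrangements. Lemma 1(a) completes the proof. □

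## 3. Block Coordinate Descent Methods

### 3.1. Arbitrary Weights

By Lemma 2, problem (P) is equivalent to minimizing $M(-Rx,\pi)$ over the two blocks $x$ and $\pi$. Sorting solves the ranking subproblem. The portfolio subproblem is

$$
\min_{x\in\Omega}\ \max_{\lambda\in Q(\pi)}\ -\lambda^TRx. \tag{6}
$$

Dualizing the inner problem gives a linear program with $O(NL)$ additional variables and constraints. Its primal and dual solutions give a saddle point $(x,\lambda)$. This means that $\lambda$ attains $M(-Rx,\pi)$ and $R^T\lambda\in N_\Omega(x)$. Below we write $u^k=-Rx^k$.

**Algorithm 1** (BCD over rankings)

*Step 0.* Choose $x^0\in\Omega$ and a ranking $\pi^0$ that sorts $u^0$. Set $V_0=+\infty$ and $k=0$.

*Step 1.* Find a saddle point $(x^{k+1},\lambda^{k+1})$ of (6) with $\pi=\pi^k$. Let $V_{k+1}$ be its value.

*Step 2.* If $V_{k+1}=V_k$, stop and return $x^k$.

*Step 3.* Set $y^{k+1}=Y_\gamma(u^{k+1},\lambda^{k+1})$. Let $\pi^{k+1}$ sort $u^{k+1}$, breaking ties by increasing $\lambda^{k+1}$. Increase $k$ by one and return to Step 1.

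**Theorem 1.** *Let $\Omega$ be a nonempty polytope, $R$ any matrix, and $c$ any nonconstant real vector.*

(i) *Every pair $(x^k,y^k)$, $k\ge1$, is stationary, and*

$$
\sum_{k\ge1}\|y^k+Rx^k\|_\infty\le\frac{\Delta}{2\gamma}.
$$

*An $\epsilon$-feasible stationary pair is found within $\lfloor\Delta/(2\gamma\epsilon)\rfloor+1$ iterations.*

(ii) *The algorithm stops after finitely many iterations. For its output $x$, the pair $(x,-Rx)$ is stationary.*

(iii) *Fix $\Omega$ and $c$, and suppose that $\mathbf 1^Tx=1$ on $\Omega$. For all $R$ outside a Lebesgue null set, the output is a local minimizer of (P), whatever the starting point.*

(iv) *Let $r>0$ bound the Euclidean norms of the rows of $R$, and let $\eta>0$. If Step 3 uses $Y_\zeta$ with $\zeta=\eta/(2Nr)$, then an $\epsilon$-feasible pair with residual at most $\eta$ is found within $\lfloor Nr\Delta/(\epsilon\eta)\rfloor+1$ iterations.*

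**Proof.** For $k\ge1$, Lemma 2 gives

$$
\varrho(x^{k-1})\ge V_k=M(u^k,\pi^{k-1})\ge\varrho(x^k)=M(u^k,\pi^k)\ge V_{k+1}. \tag{7}
$$

The errors $G_k=M(u^k,\pi^{k-1})-\varrho(x^k)$ therefore satisfy $\sum_kG_k\le\Delta$. By Lemma 3, $\lambda^k\in\partial\phi(y^k)$ and $\|y^k-u^k\|_\infty\le G_k/(2\gamma)$. Since $R^T\lambda^k\in N_\Omega(x^k)$, every pair is stationary, and the bound on the sum holds.

The value $V_{k+1}$ depends only on $\pi^k$ and decreases strictly until the algorithm stops. There are finitely many rankings, so it does stop. At that time, (7) gives $G_k=0$ and hence $y^k=u^k$. This proves (ii) and the iteration count in (i).

The same argument proves (iv). The infeasibilities sum to at most $\Delta/(2\zeta)$, and each residual is at most $\|R^T(\hat\lambda-\lambda^k)\|\le2Nr\zeta=\eta$.

For (iii), call $R$ *nondegenerate* if every $x\in\Omega$ admits at most one $\lambda\in\partial\phi(-Rx)$ with $R^T\lambda\in N_\Omega(x)$. Suppose that this holds and that the algorithm returns $x^k$. By (7), $x^k$ also solves (6) for $\pi^k$. Optimal strategies in a zero-sum game are interchangeable, so $(x^k,\lambda^{k+1})$ is a saddle point. Because $M(u^k,\pi^k)=\phi(u^k)$, Lemma 3 gives $\lambda^{k+1}\in\partial\phi(u^k)$. Nondegeneracy now yields $\lambda^k=\lambda^{k+1}\in Q(\pi^k)$.

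Let $A$ be a subset of a block $B$ of $u^k$. By the tie-breaking rule, $\lambda^k(A)$ is at most the sum of $\lambda^k$ over the last $|A|$ members of $B$ under $\pi^k$. Apply (4) to these members together with all higher blocks. Subtracting the sums over the higher blocks, which Lemma 1(a) determines, gives (3). By Lemma 1(b), $x^k$ is a local minimizer.

Finally, fix a matrix $R_0$ and consider $R=R_0+\beta\mathbf 1^T$ with $\beta\in\mathbb R^N$. Suppose that some $x$ admits two multipliers, with difference $d\ne0$. Let $x_F+L_F$ be the affine hull of the face $F$ of $\Omega$ that has $x$ in its relative interior. Let $L_{\mathcal B}$ be the space of vectors that are constant on each block of $-Rx$.

The vector $d$ is orthogonal to $L_{\mathcal B}$ and to $RL_F=R_0L_F$. So $W=L_{\mathcal B}+R_0L_F$ is a proper subspace, and

$$
\beta=Rx-R_0x\in-R_0x_F+W.
$$

There are finitely many faces and partitions of $[N]$. Thus, for each $R_0$, almost every $\beta$ gives a nondegenerate matrix. The degenerate matrices form a semialgebraic set, which is null by Fubini's theorem. □

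Part (iii) applies with probability one when the return sample has a joint density. For historical VaR, $\gamma=1$, and for a uniform kernel with $w$ equal nonzero weights, $\gamma=1/w$. For the Gaussian kernel, $\gamma$ can be extremely small, and (iv) is then the more useful bound.

### 3.2. Local Minimizers for Unimodal Weights

Theorem 1(iii) excludes degenerate data and has no useful iteration bound. For the usual kernels, we can remove both limitations by allowing a small shift of the losses. Assume that there are $m\le q$ such that

$$
0\le c_1\le\dots\le c_m,\qquad c_m>c_{m+1}>\dots>c_q>0,\qquad c_i=0\ \ (i>q). \tag{8}
$$

This holds for historical VaR and for the uniform, triangular, Epanechnikov, and Gaussian kernels.

We use the augmented Lagrangian of Cui et al. with zero multiplier,

$$
F(x,y)=\phi(y)+\frac\sigma2\|y+Rx\|^2,
$$

and associate with each pair the vector $\lambda=-\sigma(y+Rx)$. Define

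$$
C(\pi)=\{y:\ y_{\pi(i)}\le y_{\pi(i')}\text{ whenever }i<i',\ i\le q,\ i'>m\}.
$$

A vector lies in $C(\pi)$ exactly when $\pi$ sorts it after some reordering within the first $m$ positions and within the last $N-q$ positions. On this cone, $\phi$ is a linear function plus an ordered sum with the nondecreasing weights $c_1,\dots,c_m$. It is therefore convex and polyhedral there, and minimizing $F$ over $\Omega\times C(\pi)$ is a convex quadratic program.

Put $\delta=\gamma/(4N)$. Call a pair *regular* if $\lambda_j\le c_b+\delta$ whenever $j$ lies in a block of $y$ with top rank $b\ge m$.

**Algorithm 2** (Penalized BCD over rankings)

*Step 0.* Choose $x^0\in\Omega$ and set $\sigma=\|c\|/\epsilon$. Let $\pi$ sort $-Rx^0$.

*Step 1.* Find a minimizer $(x,y)$ of $F$ over $\Omega\times C(\pi)$.

*Step 2.* If every block of $y$ satisfies (3), stop. This is tested by sorting $\lambda$ within each block.

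*Step 3.* If $(x,y)$ is regular, let $\pi$ sort $y$, breaking ties by increasing $\lambda$. Otherwise, let $\pi$ sort $-Rx$. Return to Step 1.

Every iterate satisfies $R^T\lambda\in N_\Omega(x)$. A whole block can be shifted slightly in either direction within the cone, so the block equalities in (3) hold. If all ranks of a block are at most $m$, or all exceed $q$, any subset of it can be raised slightly. Such a block therefore satisfies all of (3).

Call a step between consecutive iterates *short* if it lowers $F$ by less than $\delta^2/(2\sigma)$.

**Lemma 4.** *Under (8), every step lowers $F$ strictly. A short step starts at a regular iterate and changes $\lambda$ by less than $\delta$ in the Euclidean norm.*

**Proof.** At an iterate that is not regular, take $j$ with $\lambda_j>c_b+\delta$ and $b\ge m$. As $y_j$ rises, its rank stays at least $b$, so $\phi$ grows at rate at most $c_b$. Raising $y_j$ by $\delta/\sigma$ thus lowers $F$ by at least $\delta^2/(2\sigma)$. Rearranging the resulting vector in the order of $-Rx$ does not increase $F$, as in Lemma 3 of Cui et al. (2018). The rearranged vector lies in the next cone, so the step is not short.

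A regular iterate is feasible for the next subproblem. There, $F$ is a convex function plus $\|\lambda\|^2/(2\sigma)$. The decrease is therefore at least $\|\lambda^+-\lambda\|^2/(2\sigma)$, where $\lambda^+$ belongs to the next iterate. Moreover, if (3) fails in a block, it fails for a set $A$ of members with the largest multipliers. These come last in the block under the new ranking. Raising them slightly is feasible and lowers $F$. □

**Lemma 5.** *Under (8), four consecutive steps cannot all be short.*

**Proof.** *Structure of a regular iterate.* Consider a regular iterate at which the algorithm does not stop. Let $B$ be the block that contains rank $m$, with ranks $a,\dots,b$.

A block with top rank $b'\ge m$ cannot have all its weights at least $c_{b'}$ and one of them larger. Its average multiplier would then be at least $c_{b'}+\gamma/N$, contrary to regularity. Hence each block above $B$ is a singleton or lies beyond rank $q$. In either case it satisfies (3), and its multipliers equal its weights. The blocks below $B$ also satisfy (3), so their multipliers are at most $c_a$.

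Thus (3) fails for $B$, and $b>m$. The same averaging argument gives $c_a<c_b$, so $b\le q$. The largest multiplier $\Lambda$ among the lowest $b$ scenarios therefore satisfies

$$
\Lambda\le c_b+\delta. \tag{9}
$$

We will use the following estimate three times. Let $s\le m$, and let $A$ consist of $b-s+1$ of the lowest $b$ scenarios. If at least $m-s$ of them have multipliers at most $c_s+4\delta$, then

$$
\lambda(A)<c_s+\dots+c_b. \tag{10}
$$

To see this, match $m-s$ such scenarios with the ranks $s,\dots,m-1$. Match the others with the ranks $m,\dots,b$ and use (9). The terms in $\delta$ total less than $4N\delta=\gamma$, whereas $c_m-c_b\ge\gamma$.

The ranking $\pi$ chosen at this iterate satisfies

$$
\lambda_{\pi(i)}\le\lambda_{\pi(i')}\qquad(i\le m<i'\le b). \tag{11}
$$

For $i\ge a$, this is the tie-breaking rule. For $i<a$, it suffices to show that $\lambda_{\pi(m+1)}\ge c_a$. Otherwise (10), with $s=a$ and $A=B$, contradicts the block equality.

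Now suppose that the steps from iterates $0,1,2,3$ are all short. These iterates are regular and nonterminal. Denote their data by $y^k,\lambda^k,B_k,a_k,b_k,\Lambda_k$, and let $\pi^k$ be the ranking chosen at iterate $k$. The lowest $b_{k+1}$ scenarios of $y^{k+1}$ are $\pi^k(1),\dots,\pi^k(b_{k+1})$.

*If $k\le2$ and $b_{k+1}\le b_k$, then $\Lambda_{k+1}>c_{b_{k+1}}$.* Drop the index $k+1$, and suppose instead that $\Lambda\le c_b$. Let $S=\{\pi^k(1),\dots,\pi^k(m)\}$. Since (3) fails for $B$, taking complements gives an inclusion-minimal $A'\subset B$ with

$$
\lambda(A')<c_a+\dots+c_{s-1},\qquad s=a+|A'|.
$$

Its complement $A=B\setminus A'$ has $\lambda(A)>c_s+\dots+c_b$. Since $\Lambda\le c_b$, this forces $s<m$. By minimality, every $j\in A'$ has $\lambda_j<c_{s-1}\le c_s$.

If $A'\subseteq S$, lowering $A'$ slightly stays in $C(\pi^k)$ and decreases $F$, contrary to optimality. So $A'$ contains some $\pi^k(i')$ with $m<i'\le b\le b_k$. By (11) at iterate $k$ and Lemma 4, every member of $S$ then has multiplier at most $c_s+2\delta$. At most $b-m$ members of $A$ lie outside $S$. Hence (10) applies to $A$, a contradiction.

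*We have $b_1=b_2=b_3$.* If $b_{k+1}<b_k$, the preceding claim and (9) give

$$
c_{b_k}+\gamma\le c_{b_{k+1}}<\Lambda_{k+1}\le\Lambda_k+\delta\le c_{b_k}+2\delta,
$$

which is false. If $b_{k+1}>b_k$, scenario $\pi^k(b_k+1)$ has multiplier $c_{b_k+1}\ge c_{b_{k+1}}$ at iterate $k$. Together with the claim, this shows that $\Lambda_k\ge c_{b_k}-\delta$ for $k=1,2,3$. For $k=1,2$, an increase $b_{k+1}>b_k$ would now give

$$
\Lambda_{k+1}\ge\Lambda_k-\delta\ge c_{b_{k+1}}+\gamma-2\delta,
$$

contrary to (9). Write $b$ for the common value of $b_1,b_2,b_3$.

*We have $y^3\in C(\pi^1)$.* The vector $y^2$ lies in $C(\pi^1)$, and its ranks $b+1,\dots,q$ are singleton blocks. So $\pi^1$ and $\pi^2$ agree at these positions and have the same set of scenarios in the first $b$ positions. It suffices to show that $\pi^1(m+1),\dots,\pi^1(b)$ belong to $B_3$.

If one of them lay below $B_3$, its multiplier at iterate $3$ would be at most $c_{a_3}$. Since $\|\lambda^3-\lambda^1\|<2\delta$, inequality (11) at iterate $1$ would give $\lambda^3_{\pi^1(i)}\le c_{a_3}+4\delta$ for all $i\le m$. Then (10), with $s=a_3$ and $A=B_3$, would contradict the block equality.

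Iterate $3$ is thus feasible for the subproblem that iterate $2$ solves. By Lemma 4 it has a smaller value, which is impossible. □

**Theorem 2.** *Suppose that (8) holds. For every $R$ and every $\epsilon>0$, Algorithm 2 stops after solving at most*

$$
4+\frac{64N^2\|c\|}{\gamma^2}\left(\frac{2\Delta}{\epsilon}+\|c\|\right)
$$

*quadratic programs. Its output $(x,y)$ is stationary, and $d=y+Rx$ satisfies $\|d\|\le\epsilon$. Moreover, $x$ is a local minimizer over $\Omega$ of $x'\mapsto\phi(-Rx'+d)$.*

**Proof.** The first iterate has $F\le\varrho(x^0)$. Since $\phi$ is $\|c\|$-Lipschitz, we have $F\ge\min_\Omega\varrho-\|c\|^2/(2\sigma)$ on $\Omega\times\mathbb R^N$. The number $\ell$ of steps that are not short is therefore at most $(2\sigma\Delta+\|c\|^2)/\delta^2$. By Lemma 5, there are at most $4\ell+4$ iterates, which gives the bound.

At termination, Lemma 1(b) gives stationarity and local optimality. Lemma 1(a) gives $\|d\|=\|\lambda\|/\sigma\le\epsilon$. □

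If $\mathbf 1^Tx=1$ on $\Omega$, the output is an exact local minimizer of (P) with the same $\Omega$ and the return matrix $R-d\mathbf 1^T$. No return changes by more than $\epsilon$.

### 3.3. The VaR-Constrained Model

We return to arbitrary weights. For a polytope $\mathcal X$, the second model of Cui et al. is

$$
(\mathrm P_c)\qquad\max\{\mu^Tx:\ \varrho(x)\le\varsigma_0,\ x\in\mathcal X\}.
$$

In Step 1 of Algorithm 1, solve instead the linear program

$$
\max\{\mu^Tx:\ M(-Rx,\pi^k)\le\varsigma_0,\ x\in\mathcal X\}.
$$

Its optimality conditions supply a multiplier $\nu_{k+1}\ge0$ for the risk constraint and a vector $\lambda^{k+1}$ attaining $M(u^{k+1},\pi^k)$. Let $\bar x$ maximize $\mu^Tx$ over $\mathcal X$. Put $\chi(x)=\mu^T(\bar x-x)$ and $\Gamma=2\|c\|_1\max_{\mathcal X}\|Rx\|_\infty$.

**Proposition 1.** *Suppose that $x^0$ is feasible for $(\mathrm P_c)$ and that the minimum $\chi^*$ of $\chi$ over the feasible set is positive. Then every iterate is feasible, and*

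$$
0\in-\mu-\nu_kR^T\partial\phi(y^k)+N_{\mathcal X}(x^k)\quad(k\ge1),\qquad
\sum_{k\ge1}\|y^k+Rx^k\|_\infty\le\frac{\Gamma}{2\gamma}\ln\frac{\chi(x^0)}{\chi^*}.
$$

*The method stops finitely, with $y^k=-Rx^k$ and $\nu_k(\varrho(x^k)-\varsigma_0)=0$.*

**Proof.** Feasibility follows from Lemma 2. The inclusion follows from the optimality conditions and Lemma 3. Taking $u=0$ in that lemma shows that $Q(\pi)\subseteq\partial\phi(0)$, so $|M(-Rx,\pi)|\le\Gamma/2$ on $\mathcal X$.

Define $G_k$ as in the proof of Theorem 1. Then $G_k\le\Gamma$ and $M(u^k,\pi^k)\le\varsigma_0-G_k$. By convexity, $x^k+(G_k/\Gamma)(\bar x-x^k)$ is feasible for the next subproblem. Thus

$$
\chi(x^{k+1})\le(1-G_k/\Gamma)\,\chi(x^k).
$$

It follows that $\sum_kG_k\le\Gamma\ln(\chi(x^0)/\chi^*)$, and Lemma 3 gives the stated bound. The values are monotone and depend only on the ranking, so the method stops. At that time the last display forces $G_k=0$, which gives the two final equalities. □

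## 4. A Lower Bound on the Number of Subproblems

Consider a method that knows $R$, $c$, and $x^0$, but accesses $\Omega$ only through an oracle. It submits any convex function $f:\mathbb R^n\to\mathbb R$. The oracle returns a minimizer $x$ of $f$ over $\Omega$ and a vector in $N_\Omega(x)\cap(-\partial f(x))$. All other computation is free.

Algorithms 1 and 2, the methods of Cui et al., and the DC algorithm each make one such call per iteration. Our proof uses a resisting oracle (Nemirovski and Yudin 1983) and a chain of hidden directions in the spirit of Carmon et al. (2020).

**Theorem 3.** *Let $T\ge1$ be an integer, and let $\gamma,\epsilon>0$. There are weights in $\{0,\gamma\}$, a matrix $R$ with $N=2(4^T+2T+3)$ rows, and a point $x^0$ with the following property. For every deterministic method that makes at most $T$ calls, there are a polytope $\Omega\ni x^0$ with $\Delta=15\gamma\epsilon(T+1)$ and valid oracle answers for which the method does not return an $\epsilon$-feasible stationary pair.*

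By Theorem 1(i), Algorithm 1 needs at most $8(T+1)$ calls on these instances.

**Proof.** By scaling $R$, we may take $\epsilon=1/3$. Put $w=4^T+2T+3$ and write $x=(v_0,v)\in\mathbb R\times\mathbb R^w$. The $2w$ losses are $u_{j,\pm}=v_0/w\pm v_j$. The first $w$ weights equal $\gamma$, and the others vanish. Hence $\varrho(x)=\gamma(v_0-\|v\|_1)$.

Let $(x,y)$ be $\epsilon$-feasible and stationary, with multiplier $\lambda\in\partial\phi(y)$. Then $y_{[w]}\le v_0/w+\epsilon$ and $y_{[w+1]}\ge v_0/w-\epsilon$. If $|v_j|\ge1$, Lemma 1(a) therefore gives multiplier $\gamma$ to the smaller of $u_{j,\pm}$ and multiplier zero to the larger. Set $z_j=(\lambda_{j,-}-\lambda_{j,+})/\gamma\in[-1,1]$. We conclude that

$$
x\text{ minimizes }v_0-z^Tv\text{ over }\Omega,\qquad z_j=\operatorname{sign}v_j\ \text{ whenever }|v_j|\ge1. \tag{12}
$$

*The instances.* We will choose vectors $s_1,\dots,s_{T+2}$ of the form $e_j-e_{j'}$ with disjoint supports, starting with $s_1=e_1-e_2$. Define

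$$
x^0=(0,s_1),\qquad p_i=(5,\ 4s_i+s_{i+1}),\qquad \mathcal K=\{x:v_0\ge2\|v\|_1\},
$$

$$
P_t=x^0+\sum_{i=1}^t[0,1]\,p_i+\mathcal K,\qquad E=\{x:v_0\le5(T+1)\},\qquad\Omega=P_{T+1}\cap E.
$$

The set $\Omega$ is a polytope. It contains every point $x^0+\sum_i\xi_ip_i$ with $\xi\in[0,1]^{T+1}$. At such a point $\varrho=-\gamma(2+5\sum_i\xi_i)$, and adding a vector of $\mathcal K$ cannot lower $\varrho$. Thus $\Delta=5\gamma(T+1)$, as required.

Suppose that $x$ satisfies (12). The function $v_0-z^Tv$ is positive on $\mathcal K\setminus\{0\}$, so $x=x^0+\sum_i\xi_ip_i$ for some such $\xi$. On the support of $s_1$, the vector $v$ equals $(1+4\xi_1)s_1$. Hence $z^Ts_1=2$. The slope of $v_0-z^Tv$ along $p_1$ is then at most $5-8+2<0$, so $\xi_1=1$. This in turn forces $z^Ts_2=2$. By induction, every $\xi_i=1$, and so

$$
v\text{ agrees with }s_{T+2}\text{ on the support of }s_{T+2}. \tag{13}
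$$

*The answers.* After $t$ calls, $s_1,\dots,s_{t+1}$ are fixed. For each call $i\le t$, we maintain a halfspace

$$
H_i=\{x:(z^i)^Tv-v_0\le\beta_i\}\supseteq P_t,\qquad z^i\in[-2,2]^w,\qquad (z^i)^Ts_{t+1}\le1.
$$

The point returned at call $i$ lies in $P_t\cap E$ and minimizes the submitted function over $H_i\cap E$. The vector returned is normal to $H_i\cap E$. That answer is therefore valid for every polytope between $P_t\cap E$ and $H_i\cap E$.

Split $[-2,2]$ into four intervals of length one. For $t\le T$, more than $4^T$ coordinates are unused. So two unused coordinates $j,j'$ satisfy $|z^i_j-z^i_{j'}|\le1$ for all $i\le t$. Put $s=e_j-e_{j'}$, and let $P^\pm$ be the set $P_{t+1}$ obtained with $s_{t+2}=\pm s$. Both sets lie in every $H_i$, because

$$
(z^i)^T(4s_{t+1}\pm s)-5\le0.
$$

Let $f$ be the next function submitted, and let $f^\pm$ be its minimum over $P^\pm\cap E$. Replacing $s$ by $-s$ if needed, assume that $f^+\ge f^-$. Every normal vector of $P^+$ lies in the polar of $\mathcal K$, so it is a nonnegative multiple of some $(-1,z)$ with $z\in[-2,2]^w$. The optimality condition therefore gives a halfspace $H=\{x:z^Tv-v_0\le\beta\}\supseteq P^+$ with $\min_{H\cap E}f=f^+$. If the normal vector is zero, take $z=0$ and $\beta=0$.

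If $z^Ts\le0$, choose $s_{t+2}=s$. If $z^Ts>0$, then also $P^-\subseteq H$. This gives $f^-\ge f^+$, so $f^-=f^+$, and we choose $s_{t+2}=-s$. In both cases $z^Ts_{t+2}\le0$, and a minimizer of $f$ over $P_{t+1}\cap E$ also minimizes it over $H\cap E$. Return this point with a corresponding normal vector of $H\cap E$, and set $H_{t+1}=H$. The invariant is preserved.

We may assume that the method makes exactly $T$ calls. After the last one, choose $s$ as above. Both choices $s_{T+2}=\pm s$ are consistent with all the answers, so the method returns the same output for both. By (13), that output is wrong for at least one of them. □

## 5. Conclusion

Treating the ranking of scenarios as a block of variables strengthens the convergence guarantee of Cui et al. (2018). The rank assumption and the sign restriction on the weights are removed. Stationarity is exact at every iteration, the infeasibilities are summable, and termination is finite. Local optimality holds for generic returns under a budget constraint. Under (8), it also holds for all returns after an $\epsilon$-shift of the losses, with an explicit iteration bound.

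We do not claim a polynomial bound for the exact termination of Algorithm 1. The lower bound concerns deterministic methods, general polytopes, and a dimension exponential in the number of calls. Sharp bounds in fixed dimension and a numerical comparison of the methods are left for future work.
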